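# A Sub-Network Condition for Strong iISS of Dynamical Flow Networks and Its Necessity over Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical flow networks with possibly non-monotone flow functions are known to be Strong integral input-to-state stable (Strong iISS). The known inflow threshold compares the peak demand of the whole network with its smallest outflow in congestion, and it typically shrinks as the network grows. We replace it with one time-averaged condition per sub-network and one coupling condition $r<1$, where $r$ is the growth rate of an operator on convex sets. The earlier theorem is the case of a single sub-network. For constant inflows that reach every link, we also prove a converse. If our condition fails, then any proportional increase of the inflow destabilizes, for some smooth flow function with the same service guarantees, a finite network built from rescaled copies of the same sub-networks. Two explicit consequences are a boundedness criterion for non-amplifying couplings, which is exact when capacities are approached but never attained, and stability at node utilization below $2/(h+1)$ when routes have at most $h$ links and each inflow has a fixed rate bound.

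**Index Terms:** dynamical flow networks, input-to-state stability, small-gain conditions, queuing networks

## I. Introduction

Road networks, production lines and packet networks all move mass through servers of limited capacity. A basic question is how much exogenous inflow they can absorb when little is known about how each server divides its effort.

Nilsson and Coogan [1] gave a general answer for the dynamics $\dot x=\lambda-(I-R^T)f(x)$, using the Strong iISS property of [2]. Let $a=(I-R^T)^{-1}\lambda$. Their Theorem 1 states that, under Assumptions 1 and 2 below, the network is iISS, and that it is input-to-state stable (ISS) for inflows with

$$
\operatorname*{ess\,sup}_{t\ge0}\ \sum_i a_i(t)<\liminf_{\|x\|\to\infty}\sum_i f_i(x). \tag{1}
$$

Their Theorem 2 divides the terms on both sides by the link capacities. No monotonicity is needed. However, the left side of (1) adds up the demand of the entire network, while the right side may be the outflow of one congested link. On a chain of $n$ links of unit capacity, (1) requires an inflow below $1/n$. Time-averaged inflows and a division into sub-networks are proposed in [1] as directions toward better bounds.

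Larger regions are known under additional structure. Monotone networks are surveyed in [3], and entropy functions give the full capacity region for proportional service with constant inflows [4], [5]. For general service, spare capacity at every node is not enough [6]. Piecewise linear Lyapunov functions then give sufficient conditions for multiclass fluid networks [7], and exact conditions are known for two stations [8], [9]. For flows on fixed paths with bounded bursts, network calculus gives fixed-point conditions [10]. The closest work to ours is that of Bouillard [11], who computes exact backlogs in trees and obtains sufficient conditions for cyclic networks by cutting them into trees.

In this paper we pursue both directions proposed in [1], and determine how far a division into sub-networks can go.

- Theorem 1 proves ISS for any partition of the links, provided each sub-network can serve its own time-averaged demand and a gain $r$ is less than one. It allows arbitrary outflow-connected routing and convex service guarantees, and it gives a bound that is linear in the bursts of the inflow.
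- Theorem 2 is a converse for constant inflows that reach every link. Along each such inflow direction, Theorem 1 gives the exact threshold for stability of all *replicas* of the network under all flow functions with the given guarantees. Replicas are finite networks in which each sub-network has the same upstream surroundings as in the original, up to units.
- Corollaries 1 and 2 give explicit conditions. The first contains (1) and its normalized version.

We borrow the coordinates $(I-R^T)^{-1}x$ from [1] and the analysis of congestion periods from [10], [11]. The coupling condition is in the spirit of the small-gain theorem of [12]. To our knowledge, the gain on convex sets and its converse are new. The converse concerns a class of networks. A test that uses the global structure of one network, or a specific flow function, can certify more for that network, as in [4], [5], [8], [9].

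The paper is organized as follows. Section II presents the model. Section III proves the sufficient condition and its consequences, and Section IV proves the converse. Section V revisits the examples of [1], and Section VI concludes.

### A. Notation

Vector inequalities and maxima are entrywise, and $\mathbf 1$ is the all-one vector. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\|K\|=\sup_{v\in K}\|v\|$ for a set $K$, and $\|\lambda\|_\infty=\operatorname{ess\,sup}_t\|\lambda(t)\|$. Sums of sets are Minkowski sums, $x_S$ is a subvector, $R_{US}$ is the submatrix with rows $U$ and columns $S$, and $\operatorname{spr}$ is the spectral radius. The *upper mean* of a function $g\ge0$ is

$$
\langle g\rangle=\inf\Big\{\rho:\ \sup_{0\le s\le t}\Big(\int_s^t g-\rho(t-s)\Big)<\infty\Big\}.
$$

It never exceeds the essential supremum, and it equals the mean when $g$ is periodic.

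## II. Model

Let $\mathcal E$ be the set of links of a finite directed multigraph without self-loops. The vector $x\in\mathbb R_+^{\mathcal E}$ of link masses obeys

$$
\dot x=\lambda(t)-(I-R^T)f(x), \tag{2}
$$

where $\lambda\ge0$ is measurable and locally bounded. The routing matrix $R$ is nonnegative with row sums at most one, and $R_{ij}>0$ only if the head of $i$ is the tail of $j$. We keep the two assumptions of [1].

**Assumption 1.** The network is outflow connected, or equivalently $\operatorname{spr}(R)<1$.

**Assumption 2.** The function $f$ is locally Lipschitz and nonnegative, and $f_i(x)=0$ if and only if $x_i=0$.

Put $G=(I-R^T)^{-1}\ge0$, $a=G\lambda$ and $y=Gx$. Then $0\le x\le y$ and $\dot y=a-f(x)$, so solutions exist for all $t\ge0$.

Fix a partition of $\mathcal E$ into *sub-networks* $S,U,\dots$. Define $G_S=(I-R_{SS}^T)^{-1}$ and the block matrix $L$ with $L_{SS}=0$ and $L_{SU}=G_SR_{US}^T$ for $U\ne S$. The identity $y=x+R^Ty$ becomes

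$$
y_S=G_Sx_S+(Ly)_S. \tag{3}
$$

Taking $x=\mathbf 1$ gives a positive vector with $Ly<y$, so $\operatorname{spr}(L)<1$. Let $\mathcal Y_S=G_S\mathbb R_+^S$ and $\mathcal Y=\prod_S\mathcal Y_S$. This closed convex cone contains $y$, $a$, and $Lu$ for every $u\ge0$.

Each sub-network is described by two sets in $\mathbb R_+^S$. The *demand set* $\mathcal A_S$ is nonempty, compact and convex. The *service set* $\mathcal F_S$ is closed and convex and contains all nonnegative vectors of large enough norm. In particular, $\mathcal F_S+\mathbb R_+^S=\mathcal F_S$. A typical service set is $\{z\ge0:w^Tz\ge c\}$ with $w>0$.

**Definition 1.** The function $f$ *provides* the service sets at level $M>0$ if, for every $S$,

$$
f_S(x)\in\mathcal F_S\quad\text{whenever }\|x_S\|\ge M. \tag{4}
$$

An inflow is *$\sigma$-admissible*, where $\sigma\ge0$, if for every $S$ and all $0\le s\le t$ there is $\alpha\in\mathcal A_S$ with

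$$
\int_s^t a_S\le(t-s)\alpha+\sigma\mathbf 1. \tag{5}
$$

**Assumption 3.** For every sub-network, $\mathcal A_S\cap\mathcal F_S=\emptyset$.

Assumption 3 is the counterpart of (1) for one sub-network in isolation.

## III. Strong iISS through Sub-Networks

We first define the gain of the coupling and prove the main theorem. We then derive explicit conditions and a recursion for the gain.

### A. The Gain of the Coupling

By Assumption 3, a linear functional strictly separates $\mathcal A_S$ from $\mathcal F_S$. It is nonnegative because $\mathcal F_S$ is closed upward. Adding a small multiple of $\mathbf 1$ and rescaling gives $\omega_S>0$ with

$$
\omega_S^T(\alpha-z)\le-1\qquad\text{for all }\alpha\in\mathcal A_S,\ z\in\mathcal F_S. \tag{6}
$$

The possible changes of $y_S$ during a congestion period are described by

$$
\mathcal C_S=\{g:\ g\le\tau(\alpha-z)\text{ for some }\tau\ge0,\ \alpha\in\mathcal A_S,\ z\in\mathcal F_S\}.
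$$

Let $\mathfrak K$ be the collection of product sets $K=\prod_SK_S$ in which each $K_S\subset\mathcal Y_S$ is compact, convex and contains $0$. Write $(LK)_S=\{(Lu)_S:u\in K\}$, and define the product set $\mathcal TK$ by

$$
(\mathcal TK)_S=\mathcal Y_S\cap\big((LK)_S+\mathcal C_S\big).
$$

By (3), this describes where $y_S$ can be during a congestion period that begins with $S$ empty and $y\in K$. With $B=\{v\in\mathcal Y:\|v\|\le1\}$, the *gain* is

$$
r=\inf_{k\ge1}\|\mathcal T^kB\|^{1/k}.
$$

**Lemma 1.** *Under Assumptions 1 and 3 the following hold.*

1. *Each $\mathcal C_S$ is a closed convex cone, and $\mathcal T$ maps $\mathfrak K$ into itself. The map $\mathcal T$ is monotone and positively homogeneous, and $\mathcal TK+\mathcal TK'\subset\mathcal T(K+K')$. If $v\in\mathcal Y$ and $v\le v'\in\mathcal TK$, then $v\in\mathcal TK$.*
2. *We have $r=\lim_k\|\mathcal T^kB\|^{1/k}$. If $\gamma K\subset\mathcal T^kK$ for some $\gamma>0$ and some $K\ne\{0\}$ in $\mathfrak K$, then $r^k\ge\gamma$.*
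3. *If $r>0$, there is $K\in\mathfrak K$ with $\|K\|=1$ and $rK\subset\mathcal TK$.*

*Proof.* Convexity of $\mathcal C_S$ follows from that of $\mathcal A_S-\mathcal F_S$. Suppose $g_n\le\tau_n(\alpha_n-z_n)$ and $g_n\to g$. By (6), $\tau_n$ is bounded, so we may assume $\tau_n\to\tau$. If $\tau=0$, then $g_n\le\tau_n\alpha_n$ gives $g\le0$. If $\tau>0$, then $z_n$ is bounded and we can pass to the limit along a subsequence. In both cases $g\in\mathcal C_S$. Also by (6),

$$
0\le v\le b+\tau(\alpha-z)\quad\Longrightarrow\quad\omega_S^Tv+\tau\le\omega_S^Tb. \tag{7}
$$

Hence $\mathcal TK$ is compact and $\mathcal T\{0\}=\{0\}$. The rest of part 1 follows from the definition.

Since $K\subset\|K\|B$, the sequence $\|\mathcal T^kB\|$ is submultiplicative, which gives the limit. Iterating $\gamma K\subset\mathcal T^kK$ gives $\gamma^n\le\|\mathcal T^{kn}B\|$. This proves part 2.

For part 3, let $K^n=\sum_{k=0}^nr^{-k}\mathcal T^kB$. Each summand contains a nonnegative vector of norm at least one, so $\|K^n\|\to\infty$. By part 1, $K^n\subset B+r^{-1}\mathcal TK^n$. A subsequence of $K^n/\|K^n\|$ converges in the Hausdorff metric to some $K\in\mathfrak K$ of norm one. Since the cones are closed, $K\subset r^{-1}\mathcal TK$. ∎

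### B. A Gain Below One Implies ISS

**Definition 2** (cf. [2]). The network is *ISS on a class of inflows* if there are $\beta\in\mathcal{KL}$ and $\mu\in\mathcal K_\infty$ such that

$$
\|x(t)\|\le\beta(\|x(0)\|,t)+\mu(\|\lambda\|_\infty)
$$

for all $x(0)$, all $t\ge0$ and all inflows in the class. It is *Strong iISS* if it is iISS and is ISS on $\{\|\lambda\|_\infty<\bar u\}$ for some $\bar u>0$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $f$ provide the service sets at level $M$, and suppose that $r<1$. There is a constant $C$, depending only on $R$, the partition and the sets $\mathcal A_S,\mathcal F_S$, such that every solution with a $\sigma$-admissible inflow satisfies*

$$
\|x(t)\|\le\max\{C\|x(0)\|-t/C,\ 0\}+C(M+\sigma),\qquad t\ge0. \tag{8}
$$

*Moreover, the network is Strong iISS, and for each $\sigma$ it is ISS on the class of all $\sigma$-admissible inflows.*

*Proof.* Define $(\mathcal T_\varepsilon K)_S=\mathcal Y_S\cap(\varepsilon\mathbf 1+(LK)_S+\mathcal C_S)$. By (7), the sets $\mathcal T_\varepsilon^kB$ are compact. By closedness of the cones and induction on $k$, they decrease to $\mathcal T^kB$ as $\varepsilon\downarrow0$. Since $r<1$, we can fix $k$ and $\varepsilon\in(0,1]$ with $\|\mathcal T_\varepsilon^kB\|\le1/2$. Put

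$$
m_*=(\|G\|M+\sigma)/\varepsilon,\qquad m_0=m_*+\|G\|\,\|x(0)\|/\varepsilon .
$$

*One congestion period.* Given $S$ and $t$, let $s$ be the last time in $[0,t]$ at which $\|x_S\|\le M$, or $s=0$ if there is none. If $s<t$, the average $z$ of $f_S(x)$ over $(s,t)$ lies in $\mathcal F_S$. Integrating $\dot y=a-f(x)$ and using (3) and (5) gives

$$
y_S(t)\le G_Sx_S(s)+\sigma\mathbf 1+(Ly(s))_S+(t-s)(\alpha-z).
$$

This also holds when $s=t$. As $\|G_S\|\le\|G\|$, for every $m>0$ and $K\in\mathfrak K$,

$$
\|G\|\,\|x_S(s)\|+\sigma\le\varepsilon m\ \text{ and }\ y(s)\in mK\quad\Longrightarrow\quad y_S(t)\in m(\mathcal T_\varepsilon K)_S. \tag{9}
$$

*Boundedness.* Fix $T$, let $m=\max_{[0,T]}\|y\|$, and suppose that $m\ge m_0$. The first hypothesis of (9) then holds for every $S$ and $t\le T$. By induction on $j$, we have $y(t)\in m\mathcal T_\varepsilon^jB$ for all $t\le T$. Taking $j=k$ gives $m\le m/2$, which is impossible. Thus $\|y(t)\|\le m_0$ for all $t$.

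*Decay.* Suppose that $\|y\|\le m$ on $[t_0,\infty)$ with $m\ge m_*$. If $\|x_S\|>M$ on an interval $(s,t)\subset[t_0,\infty)$, then (5) and (6) give

$$
0\le\omega_S^Ty_S(t)\le(m+\sigma)\,\omega_S^T\mathbf 1-(t-s).
$$

Hence $t-s<\nu m$, where $\nu=3\max_S\omega_S^T\mathbf 1$. For $t\ge t_0+\nu m$, the time $s$ in (9) therefore satisfies $s>t-\nu m$ and $\|x_S(s)\|\le M$. By induction, $y(t)\in m\mathcal T_\varepsilon^jB$ for $t\ge t_0+j\nu m$. In particular, $\|y\|\le m/2$ from time $t_0+k\nu m$ on.

Starting from $m_0$, the bound $m_n=2^{-n}m_0$ thus holds from time $t_n=2k\nu(m_0-m_n)$ on, up to and including the first $n$ with $m_n<m_*$. Since $m_n=2m_0-t_{n+1}/(k\nu)$,

$$
\|x(t)\|\le\|y(t)\|\le\max\{m_*,\ 2m_0-t/(k\nu)\}.
$$

This gives (8) with $C=\max\{2\|G\|/\varepsilon,\ k\nu\}$.

*ISS.* Assumption 3 implies $0\notin\mathcal F_S$, so by (4) the right side of (1) is positive. By [1, Theorem 1], the network is Strong iISS with some threshold $\bar u$. This gives the ISS estimate when $\|\lambda\|_\infty<\bar u$. For other inflows, the last term of (8) is at most $C(M+\sigma)\|\lambda\|_\infty/\bar u$, and the first term is bounded by a $\mathcal{KL}$ function. Adding the two estimates completes the proof. ∎

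**Remark 1.** The proof of (8) uses only that $x\ge0$ and that the actual outflow of $S$ lies in $\mathcal F_S$ when $\|x_S\|>M$. So (8) also holds for the differential inclusion of [1, Section IV], provided (4) holds with $f_i(x)$ replaced by zero on empty links.

### C. Explicit Conditions

For a weight vector $w>0$, define

$$
\gamma_S=\liminf_{\|x_S\|\to\infty}w_S^Tf_S(x),\qquad
\Gamma_{SU}=\max_{j\in U}\frac{(w_S^TL_{SU})_j}{w_j},
$$

where the lower limit is uniform in the coordinates outside $S$. We call the coupling *non-amplifying* if $\operatorname{spr}(\Gamma)<1$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let the coupling be non-amplifying.*

1. *For any $\sigma\ge0$ and $0\le\rho_S<\gamma_S$, the network is ISS on the class of inflows with $\int_s^tw_S^Ta_S\le\rho_S(t-s)+\sigma$ for all $S$ and $s\le t$.*
2. *If also $w_S^Tf_S(x)<\gamma_S$ for all $S$ and $x$, then a solution is bounded if and only if $\langle w_S^Ta_S\rangle<\gamma_S$ for every $S$.*

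*Proof.* Choose $c_S\in(\rho_S,\gamma_S)$ and take

$$
\mathcal A_S=\{\alpha\ge0:w_S^T\alpha\le\rho_S\},\qquad\mathcal F_S=\{z\ge0:w_S^Tz\ge c_S\}.
$$

Then (4) holds for some $M$, and the inflows in part 1 are $(\sigma/\min_iw_i)$-admissible. Let $\pi_S(K)=\max_{v\in K_S}w_S^Tv$. Since $w_S^Tg\le0$ on $\mathcal C_S$, we have $\pi(\mathcal TK)\le\Gamma\pi(K)$. Hence $r\le\operatorname{spr}(\Gamma)<1$. Theorem 1 gives part 1, and (8) gives sufficiency in part 2.

Along a bounded solution, compactness gives $w_S^Tf_S(x(t))\le\rho<\gamma_S$ for some $\rho$. Integrating $\dot y=a-f(x)$ then shows that $\langle w_S^Ta_S\rangle\le\rho$. ∎

With a single sub-network, $\Gamma=0$. Taking $w=\mathbf 1$ or the reciprocal capacities recovers Theorems 1 and 2 of [1], with the essential supremum replaced by the upper mean. The coupling is also non-amplifying when the sub-networks are connected acyclically, since $\Gamma$ is then nilpotent. The same is true when they are single links, since $\Gamma$ is then similar to $R^T$.

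The next condition needs no assumption on $\Gamma$. Let each sub-network consist of all links with a common head. As there are no self-loops, $R_{SS}=0$ and $L=R^T$. For a rate vector $\bar\lambda\ge0$ with $\bar a=G\bar\lambda>0$, put

$$
\ell_i=(G\bar a)_i/\bar a_i+(G^T\mathbf 1)_i-1 .
$$

The first term is the mean number of links traversed up to and including $i$. The second is the mean number from $i$ onward. Thus $\ell_i\ge1$ is the mean route length of the mass that crosses $i$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $\bar a=G\bar\lambda>0$. Suppose that the set $S$ of incoming links of every node, when nonempty, satisfies*

$$
\sum_{i\in S}\bar a_i\,\frac{1+\ell_i}{2}<\liminf_{\|x_S\|\to\infty}\sum_{i\in S}f_i(x). \tag{10}
$$

*Then, for each $\sigma$, the network is ISS on the class of inflows with $\int_s^t\lambda\le(t-s)\bar\lambda+\sigma\mathbf 1$ for all $s\le t$.*

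*Proof.* Choose $c_S$ strictly between the two sides of (10). Take $\mathcal A_S=\{\bar a_S\}$ and $\mathcal F_S=\{z\ge0:\mathbf 1^Tz\ge c_S\}$. Assumption 3 holds because $\ell_i\ge1$, and the inflows are $\|G\|\sigma$-admissible. It remains to show that $r<1$.

Otherwise, Lemma 1 gives a nonzero $K\subset\mathcal TK$. For each $v\in K_S$, fix a representation $v\le(R^Tu)_S+\tau(\bar a_S-z)$ with $u\in K$ and $z\in\mathcal F_S$. Let $D_S$ be the supremum of these $\tau$, which is finite by (7). For $i\in S$, write $D_i=D_S$, $d_i=D_i\bar a_i$ and $\bar y_i=\max_{v\in K}v_i$. Then $\bar y\le R^T\bar y+d$, so $\bar y\le Gd$ and $D\ne0$.

Summing the entries of a representation and using $v\ge0$ gives

$$
c_S\tau\le\mathbf 1^T(R^T\bar y+d)_S\le\mathbf 1^T(Gd)_S.
$$

Take the supremum over $\tau$, multiply by $D_S$, and sum over $S$:

$$
\sum_Sc_SD_S^2\le\sum_{i,j}G_{ij}\bar a_jD_iD_j\le\sum_{i,j}G_{ij}\bar a_j\frac{D_i^2+D_j^2}{2}=\sum_SD_S^2\sum_{i\in S}\bar a_i\frac{1+\ell_i}{2}.
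$$

This contradicts the choice of $c_S$. ∎

**Remark 2.** Call the ratio of $\mathbf 1^T\bar a_S$ to the right side of (10) the utilization of the node. If routes have at most $h$ links, it suffices that each utilization be below $2/(h+1)$, whatever the size of the network. The classical thresholds are $1/(h-1)$ for FIFO service [13] and $1/(h+1)$ for all greedy protocols [14]. Ours exceeds both when $h\ge4$. On the other hand, [13] gives a delay bound independent of the topology, and [14] lets an adversary choose the routes. Corollary 2 claims neither.

### D. Computing the Gain

When each sub-network is one server, $\|\mathcal T^kB\|$ can be computed exactly by the following recursion. It is the analogue for general routing matrices of the backward algorithm for trees in [11].

**Proposition 1.** *Let Assumption 1 hold. Suppose that $R_{SS}=0$, $\mathcal A_S=\{\bar a_S\}$ and $\mathcal F_S=\{z\ge0:w_S^Tz\ge1\}$, with $w_S>0$ and $w_S^T\bar a_S<1$. For $p\in\mathbb R_+^S$, let $\Phi_S(p)=\max(p,\zeta w_S)$, where $\zeta$ is the unique solution of $\zeta=\bar a_S^T\max(p,\zeta w_S)$. Then $\varphi_S^k(p)=\max\{p^Tv:v\in(\mathcal T^kB)_S\}$ satisfies*

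$$
\varphi_S^0(p)=\mathbf 1^Tp,\qquad\varphi_S^{k+1}(p)=\sum_{U\ne S}\varphi_U^k\big(R_{US}\Phi_S(p)\big).
$$

*Proof.* The equation for $\zeta$ is a contraction. Write $\Phi=\Phi_S(p)$. It suffices to show that, for $b\ge0$, the maximum of $p^Tv$ over $0\le v\le b+\tau(\bar a_S-z)$, $\tau\ge0$, $z\in\mathcal F_S$, equals $\Phi^Tb$.

The upper bound follows from $p\le\Phi$ and $\Phi^T\bar a_S=\zeta\le\Phi^Tz$. To attain it, let $J=\{i:p_i<\zeta w_i\}$ and $\tau=w_J^Tb_J/(1-w_J^T\bar a_J)$. Let $v$ vanish on $J$ and equal $b+\tau\bar a_S$ elsewhere. The remainder $b+\tau\bar a_S-v$ is nonnegative, is supported on $J$, and has $w$-weight $\tau$. So $v$ is feasible, and $p^Tv=\Phi^Tv=\Phi^Tb+\tau\zeta-\zeta\tau$. ∎

The norm $\|\mathcal T^kB\|$ is the largest value of the functions $\varphi_S^k$ at the unit vectors. Hence $r<1$, when true, is confirmed after finitely many steps.

## IV. Necessary Condition for Replicas

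Theorem 1 uses only the description of each sub-network and the way it is fed by the others. We now show that, for constant inflows, this information supports no larger threshold.

**Definition 3.** A *replica* consists of finitely many copies of the sub-networks, at least one of each. Every copy $q$ of $S$ is assigned, for each $U\ne S$, one copy of $U$, called its *$U$-supplier*. The copy $q$ inherits $R_{SS}$, $\lambda_S$, $\mathcal A_S$ and $\mathcal F_S$. It is fed by its $U$-supplier through $R_{US}$, and by no other copy of $U$.

This is a weighted graph fibration in the sense of [15]. We mark the objects of a replica with a tilde. On vectors that are identical across copies, $\tilde R^T$ and $\tilde L$ act as $R^T$ and $L$ do. Therefore $\operatorname{spr}(\tilde R)<1$, $\|\tilde L^k\|=\|L^k\|$, and every copy of $S$ has demand $a_S$. By induction, $\tilde{\mathcal T}^k\tilde B$ has the component $(\mathcal T^kB)_S$ at every copy of $S$, so the gain is again $r$.

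A copy may supply several others, so rows of $\tilde R$ may sum to more than one. A change of units restores conservation of mass. Let $\Delta$ be the diagonal matrix with diagonal $(I-\tilde R)^{-1}\mathbf 1$. In the variables $\Delta x$ the routing matrix is $\Delta^{-1}\tilde R\Delta$, whose row sums are below one. Drawing each copied link parallel to its original then gives a network as in Section II. The demand and the service of a link are multiplied by the same factor, so capacities change but utilizations do not. We compute in the original units.

**Theorem 2.** *Let Assumption 1 hold. Fix service sets, a level $M>0$, and $\bar\lambda\ge0$ with $\bar a=G\bar\lambda>0$. Take $\mathcal A_S=\{\bar a_S\}$.*

1. *Suppose that Assumption 3 holds and $r<1$. Then the conclusions of Theorem 1 hold on every replica, for every flow function that satisfies Assumption 2 and provides the service sets at level $M$.*
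2. *Otherwise, for every $\theta>1$ there are a replica and a bounded smooth flow function on it, satisfying Assumption 2 and providing the service sets at level $M$, such that some solution with the constant inflow $\theta\bar\lambda$ has $\|x(t)\|\to\infty$.*

Both Assumption 3 and the condition $r<1$ persist when $\bar\lambda$ is scaled down. So, along the ray through $\bar\lambda$, the threshold given by Theorem 1 equals the threshold for stability of all replicas under all such flow functions. The flow function in part 2 may depend on the whole state, as the model of [1] allows.

We first show that additional inflow turns $r\ge1$ into strict expansion.

**Lemma 2.** *In the setting of Theorem 2, suppose that $r\ge1$, that $\epsilon>0$, and that $(1+\epsilon)\bar a_S\notin\mathcal F_S$ for all $S$. Then the operator $\mathcal T'$ for the demand $(1+\epsilon)\bar a$ has gain $r'>1$.*

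*Proof.* Lemma 1 gives $K\subset\mathcal TK$ with $\|K\|=1$. We claim that, for every $k$ and $v\in K$, there is $v'\in(\mathcal T')^kK$ with

$$
v'-v\in\mathcal Y,\qquad v'-v\ge\epsilon(v-L^k\mathbf 1).
$$

For $k=0$ take $v'=v$. For the induction step, write $v_S=(Lu)_S+g$ with $u\in K$ and $g\le\tau(\bar a_S-z)$. Let $u'$ correspond to $u$ at step $k$, and set

$$
v'_S=(Lu')_S+g+\epsilon\tau\bar a_S .
$$

Then $v'_S-v_S=(L(u'-u))_S+\epsilon\tau\bar a_S\in\mathcal Y_S$, and $v'_S\in((\mathcal T')^{k+1}K)_S$. The inequality at step $k+1$ follows from $v_S\le(Lu)_S+\tau\bar a_S$.

By convexity, some $v^*\in K$ has a support containing that of every point of $K$. Choose $k\ge1$ with $L^k\mathbf 1\le v^*/2$ on this support. Then

$$
(1+\epsilon)v\le v'+\tfrac{\epsilon}{2}v^*\qquad\text{for all }v\in K.
$$

Both $v'$ and $v^*$ lie in the convex set $(\mathcal T')^kK$. By Lemma 1, $\frac{1+\epsilon}{1+\epsilon/2}K\subset(\mathcal T')^kK$, and hence $r'>1$. ∎

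*Proof of Theorem 2.* Part 1 follows from Theorem 1, since replicas have the same gain.

For part 2, consider a segment from $x$ to $x'$ in the nonnegative orthant of a replica, traversed in time $\delta$. The outflow that produces it is

$$
z=\theta\tilde a-\tilde G(x'-x)/\delta .
$$

Call the segment *feasible* if $z>0$ and $z_q$ is interior to $\mathcal F_q$ for every copy $q$ with $x_q+x'_q\ne0$. Feasibility is preserved when $x$, $x'$ and $\delta$ are scaled together. It is also preserved by small changes of the endpoints that do not enlarge their supports. Steps 1–3 construct a feasible polygonal path to infinity with finitely many velocities, and Step 4 turns it into a solution of (2).

If Assumption 3 fails at $S$, use the original network and the ray $x(t)=t\xi$, where $\xi\ge0$ is small, nonzero and supported on $S$. Its outflow exceeds $\bar a$ in every entry, so it is feasible, and we go to Step 4. Otherwise $r\ge1$. Choose $1<\theta_1<\theta_2<\theta$ with $\theta_1\bar a_S\notin\mathcal F_S$ for all $S$.

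*Step 1: a finite self-sustaining family.* Let $\mathcal T'$ be the operator for the demand $\theta_1\bar a$. Lemmas 1 and 2 give $r'>1$ and a nonzero $K\in\mathfrak K$ with $K\subset\mathcal T'(K/r')$.

Let $u^*\in K_S$ have maximal support. For $u\in K_S$, the point $(u+(r'-1)u^*)/r'$ lies in $K_S$ and dominates $u''/r'$ for all $u''\in K_S$ near $u$. By compactness, there is a finite set $P_S\subset K_S$ such that every point of $K_S/r'$ is dominated by a point of $P_S$. Some $P_S$ contains a nonzero vector.

Each $v\in P_S$ therefore has data $u_U\in P_U$ for $U\ne S$, $\tau\ge0$ and $\hat z\in\mathcal F_S$ such that

$$
v\le b+\tau(\theta_2\bar a_S-\hat z),\qquad b=\sum_{U\ne S}L_{SU}u_U. \tag{11}
$$

In fact (11) holds with $\theta_1$ in place of $\theta_2$. Since $\bar a>0$, the slack lets us replace each positive $\tau$ by a nearby rational number. After scaling all the sets $P_S$ by a common denominator, every $\tau$ is an integer. Let $\bar\tau\ge1$ bound these integers.

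*Step 2: the replica and a periodic schedule.* Fix a large integer $N$. Take one copy $q=(S,v,n)$ for each $S$, $v\in P_S$ and $n\in\mathbb Z/N\mathbb Z$. Its $U$-supplier is $(U,u_U,n-\tau)$, using the data of $v$.

Call $q$ *active* during $(n-\tau,n)$ modulo $N$. On this interval let $\xi_q(t)$ move affinely from $b$ to $v$, and let $\xi_q=0$ when $q$ is inactive. Since $b,v\in\mathcal Y_S$, the state $x_q=G_S^{-1}\xi_q$ is nonnegative. By (3),

$$
y=\tilde Gx=\sum_{k\ge0}\tilde L^k\xi .
$$

Consider a noninteger time at which $q$ is active. A copy reached from $q$ by $k\ge1$ supplier steps has its active interval inside $(n-(k+1)\bar\tau,\ n-\tau)$ modulo $N$. It is therefore inactive at this time if $(k+1)\bar\tau\le N$. Consequently,

$$
\|\dot y_q-\dot\xi_q\|\le\|\dot\xi\|\sum_{k>N/\bar\tau-1}\|L^k\| .
$$

The slopes $\dot\xi$ are bounded independently of $N$, so this tends to zero as $N\to\infty$. By (11), $\dot\xi_q\le\theta_2\bar a_S-\hat z$. For $N$ large, the outflow $z=\theta\tilde a-\dot y$ thus satisfies $z_q>\hat z$ on every active copy. In particular, $z_q$ is positive and interior to $\mathcal F_q$.

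Let $J$ be the set of links of the inactive copies. Choose $\eta\in(0,\theta)$ with $z\ge\eta\tilde a$ outside $J$. Since $\dot x_J=0$, we have $z=\theta\tilde\lambda+\tilde R^Tz$ on $J$, where $\tilde\lambda$ is the copied $\bar\lambda$. Hence

$$
(I-\tilde R_{JJ}^T)(z-\eta\tilde a)_J\ge0,
$$

and so $z_J\ge\eta\tilde a_J>0$. Writing $x_j^\pm$ for the one-sided limits at an integer $j$, we have shown that the segment from $x_j^+$ to $x_{j+1}^-$ is feasible with $\delta=1$.

*Step 3: jumps and growth.* Fix an integer $j$. Let $\psi_q=v$ if $n\equiv j$, and $\psi_q=0$ otherwise. Then $(\tilde L\psi)_q=b$ if $n-\tau\equiv j$, and it is zero otherwise. It follows that

$$
\xi_j^--\xi_j^+\ge(I-\tilde L)\psi .
$$

Indeed, equality holds on copies with $\tau>0$. On copies with $\tau=0$, the left side vanishes and $v\le b$ by (11). Multiplying by $(I-\tilde L)^{-1}\ge0$ gives $y_j^--y_j^+\ge\psi\ge0$. As $\psi\ne0$, we also get $x_j^-\ne0$.

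For $\kappa>1$,

$$
\tilde G(\kappa x_j^--x_j^+)\ge(\kappa-1)y_j^-\ge(\kappa-1)\max(x_j^-,x_j^+).
$$

So the segment from $\kappa x_j^-$ to $x_j^+$ is feasible for small $\delta$, because service sets contain all large nonnegative vectors. For $\kappa$ close to one, the $N$ segments from $x_j^+$ to $\kappa^2x_{j+1}^-$ are feasible as well. Hence the path

$$
\cdots\to\kappa^{j+1}x_j^-\to\kappa^jx_j^+\to\kappa^{j+2}x_{j+1}^-\to\cdots,\qquad j\ge0,
$$

is feasible and uses finitely many velocities. If no $x_j^+$ vanishes, it tends to infinity. If some $x_j^+$ vanishes, the segment that follows it extends to a feasible ray, which we use instead.

*Step 4: a flow function.* Translate the path by $(M/2)\mathbf 1$. For $x>0$, let $\mathcal Z(x)$ be the set of $z>0$ such that $z_q$ is interior to $\mathcal F_q$ whenever $\|x_q\|\ge M$. These sets are convex, and the set of pairs $(x,z)$ with $z\in\mathcal Z(x)$ is open. The outflow of each segment lies in $\mathcal Z(x)$ at all points of the segment, including its endpoints.

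Only finitely many segments meet any bounded set. Erasing loops therefore gives an injective polygonal path to infinity, made of pieces of the same segments with the same velocities. Round each corner inside a small ball that meets no other piece, using convex combinations of the two adjacent velocities. These two velocities are not opposite, so the curve remains injective and its velocity does not vanish. The outflow is affine in the velocity, so it remains in $\mathcal Z(x)$. We obtain a smooth, properly embedded curve $x^*(t)$ in the open orthant with bounded outflow $z^*(t)\in\mathcal Z(x^*(t))$. Its speed is bounded, so it is defined for all $t\ge0$.

Near each point of the curve, extend $z^*$ to a smooth function of $x$ with values in $\mathcal Z(x)$, keeping a common bound. On the complement of the curve use $f_i^0(x)=\chi x_i/(1+x_i)$, with $\chi$ so large that (4) holds. Glue these functions by a smooth partition of unity. The resulting $f$ is bounded and smooth. It satisfies Assumption 2 and (4), since both are preserved by such convex combinations. Finally, $f(x^*(t))=z^*(t)$, so $x^*$ is a diverging solution. ∎

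## V. Examples

### A. Time-Varying Inflows

The network of [1, Section V-A] has two nodes in series with two incoming links each. The outflows are $f_i=x_i/(1+\sum_{j\in S}x_j)$, where $S$ is the set of links entering the node. The inflows are $\lambda_1=A(1+\sin t)$ and $\lambda_2=A(1+\sin(t+\phi))$. For $\phi=0$, the sufficient condition reported in [1] is $A<1/4$, while simulations there stay bounded at $A=0.45$.

The two sub-networks are connected acyclically. With $w=\mathbf 1$, each has demand $\lambda_1+\lambda_2$ and outflow strictly below $\gamma_S=1$. By Corollary 1, for every $\phi$, solutions are bounded if and only if $A<1/2$.

### B. Multi-Commodity Flows

In [1, Section V-B], two commodities enter at link 1 of a seven-link network. They share each link's outflow $6(1-e^{-x_i})$ in proportion to their masses. The condition given there evaluates, after rounding, to

$$
\operatorname*{ess\,sup}_t\big(3.32\,\lambda_1^A+3.77\,\lambda_1^B\big)<6 .
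$$

Treat each link–commodity pair as a link, let the physical links be the sub-networks, and take $w=\mathbf 1$. Then $\Gamma_{ij}=\max(R^A_{ji},R^B_{ji})$. The only cycle passes through links 2 and 7 and has weight $0.3\cdot0.5$, so $\operatorname{spr}(\Gamma)<1$. Solving for $a$ shows that no link has a larger demand of either commodity than link 1. By Corollary 1, solutions are bounded if and only if

$$
\langle\lambda_1^A+\lambda_1^B\rangle<6 .
$$

### C. A Network in Which Spare Capacity Is Not Enough

The network of Kumar and Seidman [6] has $R_{12}=R_{34}=1$ and $\bar\lambda_1=\bar\lambda_3=1$. Its servers are $S=\{1,4\}$ and $U=\{2,3\}$. In congestion they guarantee $\rho_1z_1+\rho_4z_4\ge1$ and $\rho_2z_2+\rho_3z_3\ge1$, where all $\rho_i>0$. Assumption 3 reads $\rho_1+\rho_4<1$ and $\rho_2+\rho_3<1$.

With $e^i$ the unit vectors, Proposition 1 gives

$$
\varphi_S^{k+1}(e^1)=\frac{\rho_4}{1-\rho_4}\,\varphi_U^k(e^3),\qquad\varphi_S^{k+1}(e^4)=\varphi_U^k(e^3),
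$$

and symmetric identities hold for $U$. Therefore

$$
r^2=\frac{\rho_2\rho_4}{(1-\rho_2)(1-\rho_4)},
$$

and $r<1$ if and only if $\rho_2+\rho_4<1$. This recovers the known exact condition for stability of this network under all non-idling policies [9]. With the same guarantees, the normalized form of (1) requires $\rho_1+\rho_2+\rho_3+\rho_4<1$.

## VI. Conclusions

We replaced the network-wide peak condition of [1] by time-averaged conditions on sub-networks and one gain condition. For constant inflows that reach every link, the resulting threshold is exact over all replicas and all flow functions with the given service guarantees.

We have not proved a converse for demand sets with more than one point, and we have not settled stability at the threshold itself. It would also be useful to know when $r<1$ can be decided efficiently.
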